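# Exact Guarantees for Bounded Tolls and Subsidies, and When Information Cannot Improve Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must a designer know to influence a diverse population with bounded incentives? We study non-atomic routing with polynomial or, more generally, bounded-elasticity latencies with convex total cost. Each link's incentive is limited to a multiple of its latency, and guarantees are worst case over multi-commodity networks. For every distribution of price sensitivities and every bound, we determine exactly the best price of anarchy of a network-agnostic mechanism. Knowing the network but not the demands never improves this guarantee for tolls. If all origin-destination pairs share a smooth value-of-time distribution with finite mean, and the toll bound is large enough, then even a designer who knows everything and selects the equilibrium has exactly the same guarantee. Finally, we compare the two instruments for a common distribution of positive sensitivities. If it is bounded, subsidies beat tolls at small incentive bounds. If it is unbounded, no subsidy improves on the unincentivized price of anarchy, while tolls with any positive bound do.

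## I. Introduction

When the users of a shared network choose their own routes, total delay can be well above its minimum. The worst-case ratio is called the *price of anarchy* [2]. Monetary incentives can reduce it, and two approaches to their design have developed side by side.

In the first, the designer knows the network, the demands and the users' price sensitivities, and computes tolls that enforce an optimal flow [4]–[6]. In the second, each link is priced from its own latency function and load. Marginal-cost tolls are *network-agnostic* in this sense and are optimal for identical users [3]. For diverse users, network-agnostic tolls approach optimality as they grow without bound [9]. Once incentives are bounded, it is not clear what either approach can guarantee, or how much the first gains from its information.

Ferguson, Brown and Marden [1] limit each incentive to a multiple of the link's latency and compare tolls with subsidies. They find that subsidies do better for identical users and that tolls are more robust to heterogeneity. Their explicit heterogeneous guarantees, like those of [9], [10], concern parallel networks. The value of information is studied in [11] for linear tolls on two affine links, with richer networks left open. On general networks, tight bounds for bounded tolls are known for identical users [7]; algorithms for heterogeneous users appear in [8]. Upper bounds that depend on the distribution of user types are given in [12], [13]. As Kleer and Schäfer [14] observe, these are not known to be tight for arbitrary distributions.

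This paper finds the exact guarantee on general networks and identifies conditions under which information does not change it. The outline is as follows.

**Section III: Optimal Incentives for Any Population.** Theorem 1 gives the best network-agnostic price of anarchy for any bound and any family of sensitivity distributions. For tolls, or for atomless distributions, knowing the network without the demands does not improve it.

**Section IV: Fully Informed Incentives.** Theorem 2 shows that, for a common smooth distribution and every sufficiently large toll bound, full information does not improve it either. The two guarantees are exactly equal.

**Section V: Subsidies & Tolls.** Theorem 3 compares the instruments for a common distribution, for both network-agnostic and fully informed designers.

Several ingredients have precedents. Capping a marginal-cost toll comes from [7], and shifting incentives upward to reduce the effect of heterogeneity comes from [1], [9]. Obtaining worst-case games by linear programming duality is standard; see [15]. A monopoly-revenue expression appears in [14] for a different ratio on series-parallel networks. Lemma 3 is a version of the local repetition lemma of [16].

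## II. Preliminaries

### A. System Model

A *network* consists of a directed graph, a list of origin-destination (OD) pairs, and a latency function $\ell_e$ on each edge. Adding a demand $r_i\ge0$ for each pair gives a *routing problem*. A feasible flow with edge loads $f_e$ has total latency $\mathcal L(f)=\sum_e f_e\ell_e(f_e)$, whose minimum is $\mathcal L^{\rm opt}$.

Fix a real $d\ge1$ and write $D=d+1$. Latencies come from any class with these two properties:

- Each $\ell$ is non-negative, non-decreasing and continuously differentiable, $x\ell(x)$ is convex, and $x\ell'(x)\le d\,\ell(x)$.
- The class contains all non-negative constants and all non-negative multiples of $x^d$.

Polynomials of degree at most $d$ with non-negative coefficients are the main example. Their price of anarchy without incentives is $P_d=(1-dD^{-D/d})^{-1}$ [2].

### B. Incentives

A user with sensitivity $s\in[0,\infty)$ on path $P$ observes the cost
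$$\sum_{e\in P}\big(\ell_e(f_e)+s\,\tau_e(f_e)\big).$$
In a *Nash flow*, almost every user minimizes this cost. A Nash flow exists when the incentives $\tau_e$ are continuous [17].

The sensitivities within each OD pair follow some distribution from a non-empty family $\mathcal S$. The family of all distributions on an interval gives the model of [1]. The case $\mathcal S=\{F\}$ describes a population whose sensitivities are independent of its trips.

Incentives are bounded by a compact interval $I=[t_-,t_+]$ containing $0$:
$$t_-\ell_e(x)\le\tau_e(x)\le t_+\ell_e(x).$$
We call $\tau_e/\ell_e$ the *rate*. The bounded tolls of [1] correspond to $I=[0,\beta]$ and the bounded subsidies to $I=[-\beta,0]$.

A rate $t\in I$ is *admissible* if $1+st>0$ almost surely under every $F\in\mathcal S$. The admissible rates form an interval containing $[0,t_+]$. This interval is closed if $t_-$ is admissible, as it is for tolls, or if every $F\in\mathcal S$ is atomless.

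### C. Incentive Mechanisms & Performance Metrics

We measure $\mathcal L(f)/\mathcal L^{\rm opt}$, with $0/0=1$, for three designers.

1. A **network-agnostic** designer chooses an arbitrary map $T$ and sets $\tau_e=T(\ell_e)$. The value $\mathrm{PoA}^{\rm ag}(I)$ is the infimum over $T$ of the worst ratio over routing problems, populations and Nash flows.
2. A **demand-agnostic** designer sees the network and chooses each function $\tau_e$ separately. It faces the worst demands, populations and Nash flow. The supremum over networks of its best guarantee is $\mathrm{PoA}^{\rm net}(I)$.
3. A **fully informed** designer sees the routing problem and the populations. It chooses a rate for every edge and also chooses the Nash flow. The supremum over instances of its best ratio is $\mathrm{PoA}^{\rm full}(I)$.

A Nash flow of any bounded link incentive remains a Nash flow when the rates are frozen at their equilibrium values. Lower bounds on $\mathrm{PoA}^{\rm full}$ therefore apply to every such scheme, including those that react to the entire flow.

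## III. Optimal Incentives for Any Population

### A. General Characterization

For an admissible rate $t_0$ and any $t_1\in I$, let
$$R=\frac{1+st_1}{1+st_0}.$$
A user strictly prefers latency $1$ at rate $t_1$ to latency $c$ at rate $t_0$ exactly when $R<c$. For $\pi>1$, define
$$
\begin{aligned}
A(\pi)&=1+\sup_{F\in\mathcal S,\ c>0}(\pi/c-1)\,\mathbb P_F(R\le c),\\
B(\pi)&=\pi+\sup_{F\in\mathcal S,\ c>0}(c-\pi)\,\mathbb P_F(R\ge c).
\end{aligned}\tag{1}
$$
Equivalently,
$$A=\sup\frac{\pi u+c(1-u)}{c},\qquad B=\sup\big(\pi u+c(1-u)\big),\tag{2}$$
where the suprema run over $F$, $c$ and $\mathbb P_F(R<c)\le u\le\mathbb P_F(R\le c)$. Taking one-sided limits shows that they are unchanged if $c$ is required not to be an atom of $R$.

Next, let
$$g(\pi,b)=\frac{d^d\,b^D}{D^D(\pi-1)^d}.$$
Maximizing over $z$ shows that $\lambda\ge g(\pi,b)$ if and only if
$$bz-(\pi-1)\le\lambda z^D\quad\text{for all }z\ge0.\tag{3}$$
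When $\lambda=g(\pi,b)$, equality holds at $z=(b/(D\lambda))^{1/d}$. The function $g(\pi):=g(\pi,\pi)$ decreases strictly on $(1,D]$, and $g(P_d)=P_d$, $g(D)=1$, $g'(D)=0$.

Finally, put
$$
\Lambda(t_0,t_1)=\inf_{\pi>1}\max\{A(\pi),\,g(\pi,B(\pi))\},\qquad
V(I)=\inf_{t\ \rm admissible}\Lambda(t,t_+).\tag{4}
$$
Choosing $t=t_+$ and $\pi=P_d$ gives $V(I)\le P_d$.

**Theorem 1.** *For every $\mathcal S$ and $I$,*
$$\mathrm{PoA}^{\rm full}(I)\le\mathrm{PoA}^{\rm ag}(I)=V(I).$$
*If the interval of admissible rates is closed, then also $\mathrm{PoA}^{\rm net}(I)=V(I)$.*

*Moreover, take an admissible $t$ and $\pi>1$, and let $\lambda=\max\{A(\pi),g(\pi,B(\pi))\}$ for the rates $(t,t_+)$. If $\lambda$ is finite, the mechanism*
$$T(\ell)[x]=t\,\ell(x)+(t_+-t)\min\Big\{\ell(x),\ \frac{\lambda}{\pi-1}\,x\ell'(x)\Big\}\tag{5}$$
*has price of anarchy at most $\lambda$.*

The proof appears at the end of this subsection. Mechanism (5) is a base rate on latency plus a capped marginal-cost charge. The parameter $\pi$ acts as the social price of a unit of congestible latency. Then $A$ measures the harm from users who accept congestion too readily, and $B$ the harm from users who avoid it too eagerly.

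The upper bound rests on reducing an arbitrary choice among paths to binary choices. All lemmas are proved in the appendix.

**Lemma 1.** *Suppose $R>0$ almost surely, and each user from $F\in\mathcal S$ minimizes $C_P+RK_P$ over a common finite set of pairs $(C_P,K_P)\ge0$. Let $(C,K)$ be the chosen pair. If $A(\pi)\le\lambda<\infty$ and $b=B(\pi)<\infty$, then for every $P$,*
$$\mathbb E[C+\pi K]\le\lambda C_P+bK_P.$$

The lower bounds start from the following games.

**Definition 1.** A *shared-link game* $\Gamma$ has one link with latency $x^d$ and finitely many groups. Group $j$ has mass $m_j$ and distribution $F_j\in\mathcal S$. Its users choose between the link and a route of constant latency $c_j>0$. If a fraction $u_j$ of each group takes the link, the load and total latency are
$$x=\sum_jm_ju_j,\qquad \mathcal L_\Gamma(u)=x^D+\sum_jm_jc_j(1-u_j).$$

**Lemma 2.** *Let $t_0$ be admissible and $t_1\in I$. Then $\Lambda(t_0,t_1)\ge V(I)$. If $1\le\lambda<\Lambda(t_0,t_1)$, there is a shared-link game with $\mathbb P_{F_j}(R=c_j)=0$ for every $j$, in which $u_j=\mathbb P_{F_j}(R<c_j)$ gives*
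$$x=1\quad\text{and}\quad\mathcal L_\Gamma(u)>\lambda\,\mathcal L_\Gamma^{\rm opt}.$$

A designer who sees this game can put different rates on the constant routes. To prevent that, we place those routes along one long road.

An *$(M,N)$-highway* is a directed path of $M^N$ edges with equal constant latency. For $0\le k<N$, cut it into $M^k$ equal *intervals of level $k$*, and cut each interval into $M$ equal *blocks*. Given a rate in $I$ on every edge, let $\operatorname{osc}(J)$ be the largest absolute difference between the average rate on an interval $J$ and the average rate on one of its blocks.

**Lemma 3.** *Choose a level uniformly, and then an interval $J$ of that level uniformly. Then $\mathbb E[\operatorname{osc}(J)^2]\le M(t_+-t_-)^2/N$.*

In the constructions below, a route is a highway segment or an isolated link. Each OD pair has its own origin and destination, joined to the ends of its routes by zero-latency edges, which carry no incentive. Origins have no incoming edges and destinations have no outgoing edges, so no further paths arise.

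*Proof of Theorem 1:*

*Upper bound.* Let $f$ be a Nash flow under (5) and let $y$ be any feasible flow. Put $b=B(\pi)$ and
$$\eta_e=\frac{f_e\ell_e'(f_e)}{\ell_e(f_e)},\qquad\theta_e=\min\Big\{1,\frac{\lambda\eta_e}{\pi-1}\Big\},$$
with $\eta_e=0$ when $\ell_e(f_e)=0$. After division by $1+st$, the cost of a path is $C_P+RK_P$, where
$$C_P=\sum_{e\in P}(1-\theta_e)\ell_e(f_e),\qquad K_P=\sum_{e\in P}\theta_e\ell_e(f_e).$$
Apply Lemma 1 to each OD pair and sum over the paths of $y$:
$$\sum_ef_e\ell_e(f_e)\big(1+(\pi-1)\theta_e\big)\le\sum_ey_e\ell_e(f_e)\big(\lambda+(b-\lambda)\theta_e\big).$$
To conclude that $\mathcal L(f)\le\lambda\mathcal L(y)$, it suffices to show on each edge that
$$y\ell(f)\big(\lambda+(b-\lambda)\theta\big)-(\pi-1)\theta f\ell(f)\le\lambda y\ell(y).$$
If $f\ell(f)=0$, then $\theta=0$ and this follows from monotonicity. Otherwise put $z=y/f$ and $q(z)=z\ell(zf)/\ell(f)$. The claim becomes
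$$\big(\lambda+(b-\lambda)\theta\big)z-(\pi-1)\theta\le\lambda q(z).\tag{6}$$

Taking $z=1$ in (3) gives $b-\lambda\le\pi-1$. The left side of (6) is therefore at most $\lambda z+\theta(\pi-1)(z-1)$. If $\theta<1$ or $z\ge1$, this is at most $\lambda(z+\eta(z-1))$, which is the tangent at $1$ to the convex function $\lambda q$. If $\theta=1$ and $z<1$, then (3) bounds the left side of (6) by $\lambda z^D$. Here $z^D\le q(z)$ because $\ell(x)/x^d$ is non-increasing. This proves (6).

Mechanism (5) is continuous and has rates in $I$. All three values are therefore at most $V(I)$.

*Lower bound.* Suppose $1\le\lambda<V(I)$. Let $G_n$ contain an $(M,N)$-highway of unit-latency edges, with $M=n^3$ and $N=n^4$. For each level $k$, add a link $e_k$ with latency $nM^{N-k-1}(x/n)^d$. Include three kinds of OD pairs:

- for each highway segment and each $k$, a pair choosing between that segment and $e_k$;
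- for each highway edge and each $e_k$, a *captive* pair with that edge as its only route;
- for each highway edge, a pair choosing between that edge and a zero-latency link.

Suppose that every $G_n$ has incentive functions guaranteeing ratio $\lambda$ for all demands. Record the rate of each highway edge at load $1$.

These rates are admissible. Otherwise, a fraction $p>0$ of some population observes a non-positive cost on such an edge. Demand $1/p$ on its pair of the third kind then gives a Nash flow of latency $1$, while the optimum is $0$.

By Lemma 3, some interval $J$ has $\operatorname{osc}(J)=O(n^{-1/2})$. Rescale units so that its blocks have latency $1$. The link $e_k$ of its level then has latency $n(x/n)^d$. Along a subsequence, the average rate on $J$ converges to some $t_0$, and the rate of $e_k$ at load $n$ converges to some $t_1$.

The limit $t_0$ is admissible if the admissible interval is closed. It is also admissible if the incentives come from one network-agnostic mechanism, since all recorded highway rates are then the same number.

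Take $\Gamma$ and $u$ from Lemma 2, and write $\mathcal L_\Gamma(u)=1+C$. Fix a small $\delta>0$ and put
$$H=\lceil(C+\delta)n^2\rceil,\qquad n_j=\lceil nc_j\rceil.$$
For each $j$, choose $\lfloor H/n_j\rfloor$ disjoint segments of $n_j$ blocks among the first $H$ blocks of $J$. Divide demand $(1-\delta)nm_j$, with distribution $F_j$, equally among the pairs choosing between these segments and $e_k$.

Let these users respond optimally to the costs that prevail when $e_k$ has load $n$ and the $H$ blocks have load $1$. Since $c_j$ is not an atom of $R$, a fraction $u_j+o(1)$ takes $e_k$, uniformly over segments. These users put load $(1-\delta+o(1))n$ on $e_k$. On each highway edge they put load at most
$$(1-\delta)\frac{C}{C+\delta}+o(1)<1.$$
Add captive demand to bring the loads to exactly $n$ on $e_k$ and $1$ on the $H$ blocks. The result is a Nash flow with total latency $n^2+H\ge n^2\mathcal L_\Gamma(u)$.

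The captives contribute load $(\delta+o(1))n$ on $e_k$ and latency $(\delta(1+C)+o(1))n^2$ on the highway. Routing the other users as in the optimum of $\Gamma$ therefore costs $n^2(\mathcal L_\Gamma^{\rm opt}+O(\delta)+o(1))$. For small $\delta$ and large $n$, the ratio exceeds $\lambda$, a contradiction. ∎

### B. Linear Mechanisms

The same argument evaluates given mechanisms exactly on a standard latency class.

**Proposition 1.** *For latencies $ax^d+c$ with $a,c\ge0$, and admissible $t_0,t_1$, the mechanism $\tau(x)=t_1ax^d+t_0c$ has price of anarchy exactly $\Lambda(t_0,t_1)$.*

*Proof:* Use $\theta=af^d/\ell(f)$ in the upper bound. Then $q(z)=(1-\theta)z+\theta z^D$, and (6) is $\theta$ times (3). The game of Lemma 2 gives the lower bound. ∎

Marginal-cost tolls are the case $(t_0,t_1)=(0,d)$, in which $s$ can also be read as the altruism level of [12]. Proposition 1 thus gives the tight bound for every altruism distribution, on multi-commodity networks with these latencies.

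**Example 1.** Let $d=1$, $s\equiv1$ and $(t_0,t_1)=(0,\beta)$ with $\beta\le1$. The optimal parameter is $\pi=4/(3-\beta)$. It gives $\Lambda=4/(3+2\beta-\beta^2)$, in agreement with [1, Proposition 1].

## IV. Fully Informed Incentives

From now on $\mathcal S=\{F\}$, with $s>0$ almost surely. Let $v=1/s$ be the value of time, let $\Phi$ be its distribution function, and put $\bar\Phi=1-\Phi$.

**Definition 2.** The population is *smooth* if $\mathbb E v<\infty$ and $v$ has a positive, continuously differentiable density on an open interval $(v_-,v_+)$ of full probability.

Log-normal, exponential, gamma and uniform values of time are all smooth. Define the best profits of a monopoly seller with cost $v_0$ and of a monopsony buyer with value $v_0$:
$$\Pi^+(v_0)=\max_{w\ge0}\,(w-v_0)\bar\Phi(w),\qquad\Pi^-(v_0)=\max_{w\ge0}\,(v_0-w)\Phi(w).$$
For a smooth population, both are continuous on $(v_-,v_+)$. The first decreases strictly to $0$ and the second increases strictly from $0$. Hence a unique $v^*$ satisfies $\Pi^+(v^*)=D\,\Pi^-(v^*)$.

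**Theorem 2.** *Suppose all OD pairs share a smooth population $F$. There is $\beta_0=\beta_0(F,d)$ such that, for all $\beta\ge\beta_0$ and all $t_-\le0$,*
$$\mathrm{PoA}^{\rm full}([t_-,\beta])=\mathrm{PoA}^{\rm ag}([0,\beta])=V([0,\beta]).$$
*A toll of the form (5) attains this value. As $\beta\to\infty$,*
$$V([0,\beta])=1+\frac{d\,\Pi^+(v^*)}{\beta}+o(1/\beta).$$

The proof appears at the end of this section. A designer may know the instance, solve the bilevel pricing problem exactly, add subsidies of any size and select the equilibrium. Its worst-case guarantee still equals that of a toll computed separately on each link.

**Example 2.** If $v$ is uniform on an interval of length $\Delta$, the common value is
$$1+\frac{dD\,\Delta}{4(1+\sqrt D)^2\,\beta}+o(1/\beta).$$

We first reduce the fully informed designer to a choice of two numbers. Call $u$ *enforceable* in a shared-link game if it is a Nash flow for some rate $t_1\in I$ on the link and some **common** rate $t_0\in I$ on the constant routes. That is, for every $j$,
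$$\mathbb P\big(x^d(1+st_1)<c_j(1+st_0)\big)\le u_j\le\mathbb P\big(x^d(1+st_1)\le c_j(1+st_0)\big).\tag{7}$$

**Lemma 4.** *For every shared-link game $\Gamma$,*
$$\mathrm{PoA}^{\rm full}(I)\ge\inf_{u\ \rm enforceable}\mathcal L_\Gamma(u)/\mathcal L_\Gamma^{\rm opt}.$$

When $x^d<c_j$, a user of group $j$ strictly prefers the link exactly when $v$ exceeds the *cutoff*
$$k\zeta_j-t_1,\qquad\text{where }k=t_1-t_0,\quad\zeta_j=\frac{c_j}{c_j-x^d}.\tag{8}$$

It remains to find a saddle point: a game that is worst for a toll of the form (5), and in which that toll is the designer's best reply.

*Proof of Theorem 2:* Throughout, $\beta$ is large, and all estimates are uniform with constants depending only on $F$ and $d$.

*Step 1: A family of tolls.* Fix a compact interval $U\subset(v_-,v_+)$ with $v^*$ in its interior. For $|\pi-D|\le\beta^{-3/4}$ and $v_0\in U$, put
$$t=(v_0+\beta)/\pi-v_0\in(0,\beta).$$
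For the rates $(t,\beta)$, the ratio $R(v)=(v+\beta)/(v+t)$ is decreasing and $R(v_0)=\pi$. Substituting $c=R(w)$ in (1) gives
$$A=1+(\pi-1)\max_{w\ge0}\frac{(w-v_0)\bar\Phi(w)}{w+\beta},\qquad B=\pi+(\pi-1)\max_{w\ge0}\frac{(v_0-w)\Phi(w)}{w+t}.\tag{9}$$
We have $w\bar\Phi(w)\to0$ as $w\to\infty$, $\pi t\sim\beta$, and $g(\pi)=1+O(\beta^{-3/2})$. Therefore
$$A=1+\frac{d\,\Pi^+(v_0)+o(1)}\beta,\qquad g(\pi,B)=1+\frac{dD\,\Pi^-(v_0)+o(1)}\beta.$$

Both quantities are continuous in $(\pi,v_0)$. For fixed $\pi$, $A$ is strictly decreasing in $v_0$, while $B$ is increasing. So there is a unique $v_0=v_0(\pi)\in U$, continuous in $\pi$, at which
$$A=g(\pi,B)=:\lambda(\pi).$$
Moreover $v_0=v^*+o(1)$, and
$$V([0,\beta])\le\lambda(\pi)=1+\frac{d\,\Pi^+(v^*)+o(1)}{\beta}.\tag{10}$$

*Step 2: Games on which these tolls are tight.* Let $w_1$ and $w_2$ be any maximizers in the first and second expressions of (9). They are within $o(1)$ in value of maximizing the profits $\Pi^+(v_0)$ and $\Pi^-(v_0)$, which are bounded away from zero on $U$. Hence they lie in a fixed compact subset of $(v_-,v_+)$. Define
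$$c_j=R(w_j),\quad u_j^*=\bar\Phi(w_j),\quad m_2=z=\Big(\frac{B}{D\lambda}\Big)^{1/d},\quad m_1=\frac{1-zu_2^*}{u_1^*}.$$
Since $z=1+o(1)$, both masses lie between positive constants. Also $c_j=\pi+O(1/\beta)$.

The flow $u^*$ has load $1$, and the choice of $w_1,w_2$ gives
$$\pi u_1^*+c_1(1-u_1^*)=\lambda c_1,\qquad\pi u_2^*+c_2(1-u_2^*)=B.$$
Using equality in (3),
$$\mathcal L_\Gamma(u^*)=1-\pi+\lambda m_1c_1+Bz=\lambda(z^D+m_1c_1)\ge\lambda\,\mathcal L_\Gamma^{\rm opt}.\tag{11}$$

The maximizers need not be unique, so we also allow *mixtures*. Take two such games for the same $\pi$, multiply their masses by $\gamma$ and $1-\gamma$, and let all four groups share one link. The load of $u^*$ is still $1$, and the groups of the second kind still have total mass $z$. Thus $\mathcal L_\Gamma(u^*)\ge\lambda\mathcal L_\Gamma^{\rm opt}$ still holds.

*Step 3: The designer's best reply.* In any of these games,
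$$\mathcal L_\Gamma(u)=x^D-\pi x+\sum_jm_jc_j-\sum_jm_j(c_j-\pi)u_j.\tag{12}$$
The last sum is $O(1/\beta)$. Hence every $u$ that costs no more than $u^*$ has $x=1+o(1)$.

First consider Nash flows with $t_1=\beta$, allowing any real $t_0$. Reparametrize $k$ by $\omega=k\pi/(\pi-x^d)-\beta$. The cutoffs (8) become
$$w_j(\omega,x)=\omega+\Big(1+\frac\omega\beta\Big)\frac{\beta(\pi-c_j)\,x^d}{\pi(c_j-x^d)}.$$
The flow $u^*$ corresponds to $(\omega,x)=(v_0,1)$.

Since $\beta(\pi-c_j)=O(1)$, these functions have bounded first and second derivatives on a neighborhood of $(v_0,1)$ of fixed size. Choose the neighborhood so that their values stay in a fixed compact subset of $(v_-,v_+)$. The equilibrium condition is
$$\sum_jm_j\bar\Phi\big(w_j(\omega,x)\big)=x.$$
Its left side has bounded first and second derivatives. Its $\omega$-derivative is $-\sum_jm_j\Phi'(w_j)(1+O(1/\beta))$, which is bounded away from zero.

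The implicit function theorem therefore gives a solution $\omega(x)$ on a fixed interval around $x=1$. The fractions $u_j(x)=\bar\Phi(w_j(\omega(x),x))$ have bounded first and second derivatives there. Put $Q(x)=\mathcal L_\Gamma(u(x))$. By (12),
$$Q''(x)=Dd\,x^{d-1}+O(1/\beta)>0,\qquad Q'(1)=D-\pi+O(1/\beta).\tag{13}$$

Next let $\tilde u$ be any enforceable flow whose load $x$ lies in this interval. Let $\tilde k$ and $\tilde t_1\le\beta$ be its parameters, and let $k$ be the parameter of $u(x)$. If $\tilde k>k$, every cutoff of $\tilde u$ would be larger than that of $u(x)$, and its load would be smaller than $x$. So $\tilde k\le k$.

The difference between the cutoffs of $\tilde u$ and $u(x)$ is
$$(\beta-\tilde t_1)-(k-\tilde k)\zeta_j,$$
which is non-decreasing in $c_j$. Hence there is a number $\bar c$ with $(c_j-\bar c)(\tilde u_j-u_j(x))\le0$ for all $j$. The two loads are equal, so $\sum_jm_jc_j(\tilde u_j-u_j(x))\le0$. This says that $\mathcal L_\Gamma(\tilde u)\ge Q(x)$.

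Since $Q$ is convex, we conclude that if $Q'(1)=0$, then no enforceable flow costs less than $u^*$.

*Step 4: Choosing $\pi$.* By (13), every game of Step 2 has $Q'(1)>0$ at $\pi=D-\beta^{-3/4}$, and $Q'(1)<0$ at $\pi=D+\beta^{-3/4}$.

The set of triples $(\pi,w_1,w_2)$ from Step 2 is compact, and $Q'(1)$ is continuous on it. Thus the values of $\pi$ admitting a game with $Q'(1)\ge0$ form a closed set, as do those admitting a game with $Q'(1)\le0$. These non-empty sets cover an interval, so they meet. At a common $\pi$, continuity in the mixing weight gives a mixture with $Q'(1)=0$.

For this game, Step 3, (11) and Lemma 4 give the first inequality in
$$\mathrm{PoA}^{\rm full}([t_-,\beta])\ge\lambda(\pi)\ge V([0,\beta])\ge\mathrm{PoA}^{\rm full}([t_-,\beta]).$$
The others follow from (10) and Theorem 1. All three are therefore equalities. Toll (5) with these $t$ and $\pi$ attains the value, and (10) gives its expansion. ∎

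## V. Subsidies & Tolls

We now return to the comparison posed in [1]. For a common population, the answer depends on the incentive bound and on the most price-sensitive users.

**Theorem 3.** *Let $\mathcal S=\{F\}$ with $s>0$ almost surely, and let $\bar s$ be the essential supremum of $s$.*

*(a) If $\bar s<\infty$ and $0<\beta\bar s\le1-1/P_d$, then $\mathrm{PoA}^{\rm full}=\mathrm{PoA}^{\rm ag}=V$ for both instruments, and subsidies are strictly better:*
$$V([-\beta,0])<V([0,\beta]).$$

*(b) If $\bar s=\infty$, then for every $\beta>0$,*
$$\mathrm{PoA}^{\rm ag}([0,\beta])<P_d=\mathrm{PoA}^{\rm full}([-\beta,0])=\mathrm{PoA}^{\rm ag}([-\beta,0]).$$

*(c) If $F$ is not a point mass, then*
$$\lim_{\beta\to\infty}\mathrm{PoA}^{\rm ag}([0,\beta])=1<\inf_{\beta>0}\mathrm{PoA}^{\rm full}([-\beta,0]).$$

Part (b) applies to every non-degenerate log-normal population, however small its variance. Part (c) shows that the limitation of network-agnostic subsidies in [1, Theorem 3] persists on general networks under full information.

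**Example 3.** Let $d=1$, let $s$ be uniform on $(0,1]$, and let $\beta=1/4$. The proof of (a) shows that the optimal guarantee is $\pi^2/(4(\pi-1))$, evaluated where it equals $1+(\pi-1)^2/\pi$ for subsidies and $1+4(\sqrt\pi-1)^2$ for tolls. The values are approximately $1.150$ and $1.167$. Knowing only that $s\in(0,1]$ gives no improvement on $4/3$.

*Proof of Theorem 3:* We start with an observation. Suppose rates $(t,t_+)$ give $1<R\le P_d$ almost surely. For $\pi\ge P_d$ we then have $B(\pi)=\pi$ and
$$A(\pi)=1+\max_{1\le c\le P_d}(\pi/c-1)\,\mathbb P(R\le c).$$
This function is continuous and increasing, with $A(P_d)<g(P_d)$ and $A(D)>g(D)$. So $A(\pi^*)=g(\pi^*)$ at a unique $\pi^*\in(P_d,D)$, and
$$V(I)\le g(\pi^*)<P_d.\tag{14}$$

*(a)* For either instrument take $t=t_-$. Then $R=1+s\beta$ for tolls and $R=1/(1-s\beta)$ for subsidies, so the observation applies. Let $c$ attain $A(\pi^*)$, and put
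$$u=\mathbb P(R\le c)>0,\quad\lambda=g(\pi^*),\quad z=\Big(\frac{\pi^*}{D\lambda}\Big)^{1/d}<1,\quad m=\frac{1-z}{u}.$$
Place captive demand $z$ on a link with latency $x^d$. Let demand $m$ choose between that link and a link of constant latency $c$.

Under any rates in $I$, a Nash flow has $x\ge1$. Indeed, if $x<1$, every user with $R\le c$ strictly prefers the congestible link, which forces $x\ge z+mu=1$.

The total latency $x^D+c(z+m-x)$ increases for $x\ge1$, because $c<D$. At $x=1$, the calculation in (11) shows that it equals $\lambda(z^D+mc)\ge\lambda\mathcal L^{\rm opt}$. With (14) and Theorem 1, this gives $\mathrm{PoA}^{\rm full}=V=g(\pi^*)$.

For subsidies, write $c=1/(1-\sigma\beta)$ with $\sigma>0$. Under tolls, the strictly smaller threshold $1+\sigma\beta$ has the same probability $u$. At the subsidy's $\pi^*$, the toll's $A$ is therefore strictly larger. The toll's $\pi^*$ is then strictly smaller, and its value $g(\pi^*)$ strictly larger.

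*(b)* For tolls, the rate $t=\beta/P_d$ gives $1<R\le P_d$, so (14) applies.

For subsidies, consider the shared-link game with $(m_1,c_1)=(1,1)$ and $(m_2,c_2)=(\varepsilon,\varepsilon^{-2})$. For small $\varepsilon$, its optimum is at most $1/P_d+\varepsilon$. Fix $\eta\in(0,1)$ and choose $\delta>0$ with $\mathbb P(v>\delta/\eta)>1-\eta$. Consider an enforceable flow.

- If $t_0\le-\delta$, then for small $\varepsilon$ every user of group 2 with $v<\delta/2$ takes the constant route. Since $\bar s=\infty$, these users have positive probability. The total latency is at least $\varepsilon^{-1}\mathbb P(v<\delta/2)$, which exceeds $1$ for small $\varepsilon$.
- If $t_0>-\delta$ and $x\le1-\eta$, every user of group 1 with $v>\delta/\eta$ strictly prefers the link. This forces $x>1-\eta$, a contradiction.

So every enforceable flow costs at least $(1-\eta)^D$. Apply Lemma 4, and let $\varepsilon\to0$ and then $\eta\to0$. This gives $\mathrm{PoA}^{\rm full}\ge P_d\ge V$, and Theorem 1 gives equality.

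*(c)* Take $t=\beta/D$ and $\pi=D$. Then $R\le D$, so $g(\pi,B)=1$, and
$$A=1+d\sup_{w>0}\frac{w\,\mathbb P(v\ge w)}{w+\beta}\longrightarrow1.$$

For subsidies, choose $0<w_2<w_1$ with $\mathbb P(v\ge w_1)>0$ and $\mathbb P(v\le w_2)>0$. Take two groups of unit mass with $c_1=D-\varepsilon$ and $c_2=D+\varepsilon$. Choose $\varepsilon\in(0,1/2)$ so small that $\zeta_1/\zeta_2<w_1/w_2$ whenever $x^d\le3/2$. By (12) with $\pi=D$, the unique optimum is $u=(0,1)$.

An enforceable flow close enough to $(0,1)$ has cutoff at least $w_1$ in group 1 and at most $w_2$ in group 2. By (8) and $t_1\le0$,
$$k(\zeta_1-\zeta_2)\ge w_1-w_2,\qquad k\zeta_2\le w_2.$$
These imply $k>0$ and $\zeta_1/\zeta_2\ge w_1/w_2$, a contradiction. Enforceable flows therefore avoid a neighborhood of the optimum that does not depend on $\beta$. Lemma 4 completes the proof. ∎

## VI. Conclusion

For the latency classes considered here, the best guarantee of a bounded network-agnostic incentive is the two-parameter optimization (4), for any population. For a common smooth population and a sufficiently large toll bound, the same number is the best guarantee of any link incentive within that bound. For a common distribution of positive sensitivities, subsidies win at small bounds when sensitivities are bounded, and give no worst-case improvement when they are unbounded.

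These are worst-case statements, and information can still help on a particular network. The threshold $\beta_0$ is not computed explicitly. The exact fully informed value outside the cases of Theorems 2 and 3(a,b), in particular at intermediate bounds, remains open.

## Appendix

*Proof of Lemma 1:* The function $\psi(\rho)=\min_P(C_P+\rho K_P)$ is non-negative, non-decreasing, concave and piecewise linear on $[0,\infty)$. Hence
$$\psi(\rho)=C_0+K_0\rho+\sum_j\mu_j\min\{\rho,c_j\},$$
with $C_0,K_0\ge0$, $\mu_j>0$ and distinct $c_j>0$.

The chosen $K$ is a supergradient of $\psi$ at $R$, and $C=\psi(R)-RK$. Thus
$$K=K_0+\sum_j\mu_j\chi_j,\qquad C=C_0+\sum_j\mu_jc_j(1-\chi_j),$$
where $\chi_j\in[0,1]$ equals $1$ if $R<c_j$ and $0$ if $R>c_j$.

Put $u_j=\mathbb E\chi_j$. By (2), $\pi u_j+c_j(1-u_j)\le\min\{\lambda c_j,b\}$. Since $\lambda\ge1$ and $b\ge\pi$,
$$\mathbb E[C+\pi K]\le\lambda C_0+bK_0+\sum_j\mu_j\min\{\lambda c_j,b\}=\lambda\psi(b/\lambda)\le\lambda C_P+bK_P.\qquad∎$$

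*Proof of Lemma 2:* Fix $\pi>1$. By (1), moving every value of $R$ toward $\pi$ without crossing it increases neither $A$ nor $B$.

If $t_1\le t_0$, then $R\le1$, and the rates $(t_+,t_+)$ make such a move. If $t_1>t_0$, use the rates $(t_0+(t_+-t_1)/\pi,\ t_+)$. The first of these lies in $[t_0,t_+]$, so it is admissible. In
$$R-\pi=\frac{1-\pi+s(t_1-\pi t_0)}{1+st_0},$$
this change preserves the numerator and does not decrease the positive denominator. Hence $\Lambda(t_0,t_1)\ge V(I)$.

For the second claim, let $F$ range over $\mathcal S$, let $c>0$ range over the non-atoms of $R$, and put $u=\mathbb P_F(R<c)$. Consider these linear inequalities in the real unknown $\pi$:
$$\pi u+c(1-u)\le\lambda c,\tag{15}$$
$$z\big(\pi u+c(1-u)\big)-\pi+1\le\lambda z^D\qquad(z\ge0).\tag{16}$$
Taking $z=0$ and then small $z>0$ shows that any solution has $\pi>1$. By (2) and (3), a solution would give $\Lambda(t_0,t_1)\le\lambda$. So the system is infeasible.

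Inequality (16) with $z=0$ and one inequality (15) with $u>0$ confine $\pi$ to a compact set. Some finite subsystem is therefore infeasible. Farkas' lemma gives non-negative multipliers $\alpha_i$ for (15) and $\gamma_j$ for (16) whose combination cancels $\pi$ and is false.

Some $\gamma_j$ is positive. Otherwise $\alpha_iu_i=0$ for all $i$, and the combination reads $\sum\alpha_ic_i\le\lambda\sum\alpha_ic_i$, which is true. Normalize so that $\sum\gamma_j=1$.

Create one group for each inequality, with mass $\alpha_i$ or $\gamma_jz_j$. The cancellation of $\pi$ says that $x=1$. The failure of the combined inequality, followed by Jensen's inequality, gives
$$\mathcal L_\Gamma(u)>\lambda\Big(\sum_i\alpha_ic_i+\sum_j\gamma_jz_j^D\Big)\ge\lambda\Big(\sum_i\alpha_ic_i+\Big(\sum_j\gamma_jz_j\Big)^D\Big).$$
The last bracket is the cost of sending the groups from (15) to their constant routes and the others to the link. It is therefore at least $\mathcal L_\Gamma^{\rm opt}$. ∎

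*Proof of Lemma 3:* Choose an edge uniformly. Let $X_k$ be the average rate on its level-$k$ interval, and let $X_N$ be its own rate. This is a martingale with values in $I$, so
$$\sum_{k<N}\mathbb E(X_{k+1}-X_k)^2\le(t_+-t_-)^2.$$
Given the level-$k$ interval $J$, the expected squared increment is at least $\operatorname{osc}(J)^2/M$. Averaging over $k$ gives the claim. ∎

*Proof of Lemma 4:* Let $W$ be the infimum of $\mathcal L_\Gamma$ over enforceable flows, and fix $\delta\in(0,W)$.

First, there is $\varepsilon>0$ with the following property. Change each $c_j$ by at most $\varepsilon$, and give each constant route its own rate within $\varepsilon$ of a common $t_0\in I$. Then, for any $t_1\in I$, every Nash flow costs at least $W-\delta$, and the optimum is at most $\mathcal L_\Gamma^{\rm opt}+\delta$.

The bound on the optimum follows from continuity. If the bound on Nash flows failed for arbitrarily small $\varepsilon$, we could pass to convergent flows and rates. Fatou's lemma preserves both inequalities in (7) in the limit. This would give an enforceable flow of cost at most $W-\delta$, which is impossible.

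Now choose $\sigma>0$ and positive integers $n_j\le M$ with $|n_j\sigma-c_j|\le\varepsilon$. Build an $(M,N)$-highway whose edges have latency $\sigma$. For every interval $J$ of every level $k$, add a copy of $\Gamma$ as follows. The copy has a private link with latency $M^{N-k-1}x^d$. Its group $j$ is an OD pair with demand $m_j$, choosing between that link and the first $n_j$ blocks of $J$.

Each copy is the perturbed game with all latencies multiplied by the *weight* $M^{N-k-1}$. Every level has total weight $M^{N-1}$. Since highway latencies are constant, total latency is the sum of the latencies of the copies.

Take any rates and any Nash flow. If $\operatorname{osc}(J)\le\varepsilon$, each constant route in the copy at $J$ has average rate within $\varepsilon$ of the average on $J$. That copy therefore costs at least $W-\delta$ times its weight. By Lemma 3 and Markov's inequality, the remaining copies carry at most a fraction $M(t_+-t_-)^2/(N\varepsilon^2)$ of the weight. Hence
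$$\mathrm{PoA}^{\rm full}(I)\ge\Big(1-\frac{M(t_+-t_-)^2}{N\varepsilon^2}\Big)\frac{W-\delta}{\mathcal L_\Gamma^{\rm opt}+\delta}.$$
Let $N\to\infty$ and then $\delta\to0$. ∎
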